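\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\aff}{aff}

\title{Zero-Inflated Gaussian Masks Carry at Most One Bit\\ per Active Parameter on Antichains of Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimation-of-distribution algorithm (EDA) can reproduce only those properties of good solutions that its sampling law can express. Faust, Nitzsche and Becker recently proposed zero-inflated Gaussian (ZIG) laws for sparse optimization, in which the support of a candidate is obtained by thresholding a correlated Gaussian vector. We prove a sharp limit on this mechanism. Suppose the parameters form $k$ blocks of size at most $m$, and the admissible supports in each block are an antichain of sets of size at most $N$, as under one-hot or exact $N{:}m$ sparsity. Then the support distribution $Q$ of every ZIG law satisfies
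\[
\sum_{T\ \mathrm{admissible}} Q(T)^{1-\theta}\,2^{-\theta|T|}\le 1
\qquad\text{for }0<\theta\le c_N/\ln m,
\]
where $c_N>0$ depends only on $N$. Thus a sample is exponentially unlikely to be admissible and also carry much more than one bit of information per active parameter. Equality is attained, and the order $1/\ln m$ is optimal. The bound holds for all thresholds and correlations, and for every log-concave latent law in place of the Gaussian. For fixed $m\ge 2N$ and fixed total variation error, it follows that approximating the uniform distribution on exact $N{:}m$ supports takes $\Theta\big((\binom mN/2^N)^k\big)$ ZIG mixture components. For $2{:}4$ sparsity this is $\Theta(1.5^k)$.
\end{abstract}

\section{Introduction}

Sparse problems often have many equally good supports. If a solution has to perform $k$ tasks, and each task can be performed by any one of $m$ interchangeable parameters, then there are $m^k$ minimal supports. Omitting a parameter leaves a task undone, and adding one incurs the sparsity penalty. Similar families arise from one-hot encodings, assignments, and the $N{:}m$ sparsity patterns used in network pruning \cite{mishra}. In each case no admissible support contains another: the supports form an \emph{antichain}.

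Faust, Nitzsche and Becker \cite{zig} search sparse spaces with an EDA whose sampling law is a multivariate zero-inflated Gaussian. A parameter is active when its latent Gaussian mask variable exceeds a threshold, and a full correlation matrix couples these variables. The authors estimate this matrix from the elite individuals and argue that the fitted law removes the need for hand-designed sparsity operators. They propose other continuous marginals, covariance adaptation and structured correlation matrices as further improvements.

This paper asks how far any such improvement can go. Correlations clearly help on antichains. Two mask variables with correlation $-1$ and threshold zero activate exactly one of two parameters, so they produce one random bit for one active parameter. We show that this rate is the best possible.

\paragraph{Contributions.}
\begin{itemize}[itemsep=0.2em]
\item We prove the inequality in the abstract for blockwise antichains and all log-concave latent laws (Theorem~\ref{thm:main}). It makes no assumption on activation probabilities, rank or conditioning. Examples show that the base $2$ and, for fixed $N$, the order of $\theta$ are optimal, and that the antichain hypothesis cannot be dropped.
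\item For fixed $m\ge 2N$ and fixed accuracy, we determine up to a constant factor how many ZIG components a mixture needs to approximate the uniform law on exact $N{:}m$ supports (Theorem~\ref{thm:mix}).
\item For all $m\ge3$ and $1\le N<m$, we show that under any coupling, a ZIG support and a uniform exact $N{:}m$ support differ in a constant fraction of the blocks, except with probability $e^{-\Omega(k)}$. These constants are absolute (Theorem~\ref{thm:far}).
\item On a penalized least-squares problem with optimal elites, we determine up to a constant factor the least expected number of invalid blocks in an offspring, over all ZIG laws that match the elites' activation frequencies (Corollary~\ref{cor:refit}).
\end{itemize}
These results concern the sampling law of one generation. They are not lower bounds on the time needed to find one optimum.

\paragraph{Organization.}
Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the inequality and shows that it is sharp. Section~\ref{sec:cons} gives its consequences, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:prelim}--\ref{app:cons}.

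\section{Background and Related Work}
\label{sec:background}

\subsection{Thresholded Gaussian models}

The mask of a ZIG law is known in statistics as the dichotomized Gaussian or multivariate probit model \cite{emrich,cox}. It cannot realize every feasible matrix of binary pairwise correlations \cite{chaganty}. Cartwright \cite{cartwright} describes the attainable laws for zero thresholds in up to three dimensions. For a common threshold, Mulgund \cite{mulgund} recently showed that the regular simplex minimizes the probability of the empty support. To our knowledge, earlier work does not determine how many supports the model can spread over while respecting a combinatorial constraint.

\subsection{Sampling under constraints}

The closest precedents concern independent bits. Van Krieken et al.\ \cite{krieken} show that a product distribution satisfying a logical constraint is confined to a subcube of its solutions. On an antichain, such a subcube is a single point. They also bound the number of product components that a mixture needs, a question studied earlier by Mont\'ufar and Morton \cite{montufar}. We treat arbitrarily correlated latent variables and allow the constraint to fail with probability close to one.

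A second line of work, following Viola \cite{viola}, proves that restricted circuits cannot sample given distributions. It includes bounds for Hamming slices under limited locality or decision depth \cite{filmus,kane}, and recent bounds for low-degree polynomial sources \cite{khodabandeh,zhong}. Those restrictions do not hold here, since each mask bit may be a threshold function of all the real latent variables.

\subsection{Log-concave measures}

Our proof uses Gr\"unbaum's inequality \cite{grunbaum}, the Carbery--Wright inequality \cite{cw}, and localization. The bisection argument in Lemma~\ref{lem:inter} follows Lov\'asz and Simonovits \cite{ls}, in the extremal form with several constraints due to Fradelizi and Gu\'edon \cite{fg}. The passage from a Kraft sum to an inequality of R\'enyi type is modeled on Campbell's coding theorem \cite{campbell}.

\section{The Mask Model}
\label{sec:model}

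In the ZIG model of \cite{zig}, parameter $i$ is active when $M_i\ge\tau_i$, where $M$ is a Gaussian vector. The support is therefore determined by the signs of $Y=M-\tau$.

A random vector is \emph{log-concave} if it is constant or has a log-concave density on the affine hull of its support. A \emph{log-concave mask} is the distribution of
\[
S=S(Y)=\{i: Y_i\ge0\}
\]
for a log-concave $Y\in\R^d$. It is a \emph{Gaussian mask} if $Y$ is Gaussian. Singular covariances and constant coordinates are allowed. The three improvements mentioned in the introduction all leave the mask Gaussian. A \emph{mixture of $R$ masks} is a convex combination of $R$ such distributions, with arbitrary weights.

Let $N\ge1$ and $m\ge2$. Partition the $d$ coordinates into blocks $B_1,\dots,B_k$ of size at most $m$. For each $\ell$, let $\cA_\ell$ be an antichain of subsets of $B_\ell$, each of size at most $N$. We call
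\[
\cF=\{T: T\cap B_\ell\in\cA_\ell\text{ for all }\ell\}
\]
an \emph{$(N,m)$-family}. The main example is \emph{exact $N{:}m$ sparsity}, in which each block has $m$ coordinates and exactly $N$ of them are active. The case $N=1$ is the \emph{one-hot} family.

We compare distributions by the total variation distance $\TV$, and use the identity $1-\TV(P,Q)=\sum_T\min\{P(T),Q(T)\}$.

\section{The One-Bit Bound}
\label{sec:main}

\subsection{The inequality}

\begin{theorem}\label{thm:main}
For every $N\ge1$ there is $c_N>0$ with the following property. If $\cF$ is an $(N,m)$-family and $0<\theta\le c_N/\ln m$, then every log-concave mask $Q$ satisfies
\begin{equation}\label{eq:main}
\boxed{\ \sum_{T\in\cF}Q(T)^{1-\theta}\,2^{-\theta|T|}\le1.\ }
\end{equation}
For a mixture of $R$ log-concave masks, the sum is at most $R^\theta$.
\end{theorem}

Since $\min\{a,b\}\le a^{1-\theta}b^\theta$, such a mixture satisfies, for all real $t$,
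\begin{equation}\label{eq:overlap}
\sum_{T\in\cF}\min\{Q(T),2^{-|T|-t}\}\le(R\,2^{-t})^\theta .
\end{equation}
In particular, a sample $S$ from a single mask obeys
\begin{equation}\label{eq:tail}
\Pr\Big(S\in\cF\ \text{ and }\ \log_2\frac1{Q(S)}\ge|S|+t\Big)\le2^{-\theta t}.
\end{equation}
If $Q(\cF)=1$, then Jensen's inequality applied to \eqref{eq:main} shows that the entropy of $S$ is at most $\E|S|$ bits. This is the meaning of one bit per active parameter.

The proof starts from the following description of one block.

\begin{proposition}\label{prop:list}
For every $N\ge0$ there is $C_N\ge1$ with the following property. Let $q$ be a log-concave mask on any finite set, and let $\cA$ be an antichain of sets of size at most $N$. Then there is a list $\cL\subseteq\cA$ with
\[
\sum_{T\in\cL}2^{-|T|}\le1
\qquad\text{and}\qquad
q(\cA\setminus\cL)\le C_N\,\big(1-q(\cA)\big).
\]
\end{proposition}

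The reason is geometric. When a moving latent point switches one coordinate off, its support can stay in an antichain only if another coordinate switches on at almost the same moment. This forces coordinates into nearly opposite pairs, and each pair uses up one active parameter. We then strengthen the error bound in the extremal case, which yields the exact constant $1$ in \eqref{eq:main}. Finally, conditioning on the support in one block preserves log-concavity, so the inequality multiplies over blocks. This last step requires the log-concave class even when the original mask is Gaussian.

\subsection{Sharpness}
\label{sec:sharp}

\paragraph{The base $2$.}
Let $m\ge2N$. In each block choose $N$ disjoint pairs of coordinates. Give each pair the latent values $(G,-G)$, with independent standard Gaussians $G$, and keep all other coordinates inactive. This \emph{paired mask} is uniform on $2^{Nk}$ exact $N{:}m$ supports. It gives equality in \eqref{eq:main} for every $\theta$, so $2$ cannot be replaced by a smaller number.

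\paragraph{The range of $\theta$.}
In a one-hot block with $m\ge3$, activate the coordinates independently with probability $1/m$. The block is one-hot with probability $\rho=(1-1/m)^{m-1}>1/e$. The sum in \eqref{eq:main} equals $\rho^{1-\theta}(m/2)^\theta$, which exceeds $1$ when $1/\ln(m/2)\le\theta\le1$. Now use $b$ such blocks and $k-b$ paired blocks. For $t=b\log_2(m/2)$, the probability in \eqref{eq:tail} is $\rho^b\ge\exp(-t/\log_2(m/2))$. The exponent in \eqref{eq:tail} therefore has the right order.

\paragraph{The antichain hypothesis.}
Let $Y$ be uniform on the polytope $\{y\in\R^m: y_i\ge-1,\ y_i+y_j\le0\text{ for }i\ne j\}$. The empty support occupies volume $1$, and each singleton occupies volume $\int_0^1(1-s)^{m-1}ds=1/m$. No other support has positive probability. For the family of sets of size \emph{at most} one, the sum in \eqref{eq:main} is $(2^\theta+m^\theta)/2>1$. This mask has entropy $1+\frac12\log_2m$, although $\E|S|=1/2$.

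\section{Consequences for Sparse Search}
\label{sec:cons}

In this section $U$ is the uniform distribution on exact $N{:}m$ supports with $k$ blocks.

\subsection{The number of mixture components}

A common response to an inadequate sampling law is to cluster the elites and fit a mixture. The next result gives the size that such a mixture must have.

\begin{theorem}\label{thm:mix}
Let $m\ge2N$ and $R^*=\big(\binom mN/2^N\big)^k$.
\begin{enumerate}[label=(\alph*),itemsep=0.2em]
\item Every mixture $Q$ of $R$ log-concave masks has $\TV(Q,U)\ge1-(R/R^*)^{c_N/\ln m}$.
\item For every $R\ge1$, some mixture $Q$ of $R$ Gaussian masks has $\TV(Q,U)\le\frac12\sqrt{R^*/R}$.
\end{enumerate}
For fixed $N$, $m$ and error in $(0,1)$, the least number of components is therefore $\Theta(R^*)$.
\end{theorem}

Listing all supports takes $\binom mN^k$ point masses. Latent correlations thus save a factor of order $2^{Nk}$, and paired masks already achieve this saving.

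Inequality \eqref{eq:overlap} also applies to subfamilies. For example, the rows of an $n\times n$ permutation matrix are one-hot. Every log-concave mask is therefore at distance at least $1-(2^n/n!)^{c_1/\ln n}=1-e^{-\Omega(n)}$ from a uniform permutation matrix.

\subsection{The distance of a single mask}

For one mask and the target $U$, the dependence on $N$ can be removed, and approximate agreement can be excluded as well.

\begin{theorem}\label{thm:far}
There is an absolute constant $c>0$ with the following property. Let $m\ge3$ and $1\le N<m$. Let $(S,S')$ be any coupling of a log-concave mask and $U$. Then
\[
\Pr(S\text{ and }S'\text{ differ in at most }ck\text{ blocks})\le e^{-ck}.
\]
\end{theorem}

The remaining pattern, $1{:}2$, is sampled exactly by a paired mask.

\subsection{Refitting to optimal elites}

Consider $k$ blocks of size $m\ge2$ and the fitness
\[
F(x)=-4\sum_{\ell=1}^k\Big(1-\sum_{i\in B_\ell}x_i\Big)^2-2\|x\|_0 ,
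\]
which has the penalty of $2$ per active parameter used in \cite{zig}. Its maximum is $F^*=-2k$, attained by the one-hot vectors with active values $1$. Each block that is not one-hot costs at least $2$ relative to the optimum.

Take an elite set of any size consisting of optimal points, and let $p_i$ be the fraction of elites in which $i$ is active. The estimator of \cite{zig} uses these fractions as its activation probabilities. Let $\pi_\ell$ be one minus the sum of the two largest $p_i$ in block $\ell$.

\begin{corollary}\label{cor:refit}
Under every log-concave mask with activation probabilities $p_i$, block $\ell$ fails to be one-hot with probability at least $\pi_\ell/(1+C_1)$. Hence an offspring $X$ with such a support distribution satisfies
\[
\E F(X)\le F^*-\frac{2}{1+C_1}\sum_{\ell=1}^k\pi_\ell .
\]
Conversely, some Gaussian mask with these activation probabilities fails in each block $\ell$ with probability at most $2\pi_\ell$.
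\end{corollary}

If the $\pi_\ell$ are bounded away from zero, the expected loss is linear in $k$, however the correlation matrix is estimated. A crossover that copies whole blocks from the elites has no loss on this problem.

\section{Conclusion}
\label{sec:conclusion}

On blockwise antichains, a thresholded latent vector can make one binary choice per active parameter without error. For fixed $N$, every further $O(\log m)$ bits reduce the bound on the probability of an admissible sample by a constant factor. Neither a better estimator nor another log-concave latent law avoids this. A different decoding rule does: activating the $N$ largest of $m$ independent standard Gaussians in each block samples $U$ exactly. That rule, however, requires knowledge of the constraint.

\paragraph{Limitations.}
The constants $c_N$ from our proof are very small. The results describe scaling and give no numerical prediction for the $90$-parameter benchmark of \cite{zig}. An EDA can also avoid the obstruction by concentrating on few supports, which may suffice when only one optimum is wanted.

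\paragraph{Future work.}
The optimal dependence of $c_N$ on $N$ is open. In particular, we do not know whether $C_N$ in Proposition~\ref{prop:list} can be taken to be an absolute constant.

\appendix

\section{Log-Concave Preliminaries}
\label{app:prelim}

\subsection{Notation and standard facts}

\paragraph{Variables.}
We write $I_i=\mathbf 1\{i\in S\}$, $p_i=\Pr(i\in S)$ and $u_i=\min\{p_i,1-p_i\}$. For a real random variable, $\|V\|_2=(\E V^2)^{1/2}$ and $\sd(V)$ is the standard deviation. Each $Y_i$ is constant or has a density. After replacing identically zero coordinates by $1$, we may assume $\Pr(Y_i=0)=0$.

\paragraph{Antichains and constants.}
Throughout, $\cA$ is an antichain of sets of size at most $N$, and $q$ is the law of $S$. We set
\[
\beta=\Pr(S\notin\cA),\qquad \varepsilon=2^{-N-2}.
\]
The letter $C$ denotes constants that depend only on $N$ and may change between occurrences.

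\paragraph{Quoted results.}
A vector is \emph{isotropic} if it has mean zero and identity covariance.
\begin{enumerate}[label=(F\arabic*),itemsep=0.2em]
\item Log-concave laws are preserved by affine maps, products, weak limits, and conditioning on convex sets of positive probability \cite{borell}.
\item An isotropic log-concave $\xi\in\R$ has density at most $1$, and $\Pr(\xi\ge0)\ge1/e$ \cite[Lemmas 5.4 and 5.5]{lv}.
\item For each $n$ there is $A_n$ such that every isotropic log-concave density $f$ on $\R^n$ satisfies $f(x)\le A_ne^{-|x|/A_n}$ for all $x$, and $f(x)\ge1/A_n$ for $|x|\le1/9$. See \cite[Theorem 2]{ks} and \cite[Theorem 5.14]{lv}.
\item There is an absolute $A$ such that $\Pr(|P(Y)|\le s)\le A\sqrt{s/\|P(Y)\|_2}$ for all $s\ge0$, all log-concave $Y$, and all polynomials $P$ of degree at most two with $\|P(Y)\|_2>0$ \cite[Theorem 8]{cw}.
\end{enumerate}

\subsection{Removing rarely active coordinates}

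\begin{lemma}\label{lem:inter}
For every $r$ there is $\kappa_r\in(0,1]$ with the following property. If $\mu$ is a log-concave law in any dimension and $K_1,\dots,K_r$ are closed convex sets with $\mu(K_j)\ge3/4$, then $\mu(\bigcap_jK_j)\ge\kappa_r$.
\end{lemma}

\begin{proof}
\emph{Low dimension.} First let $\nu$ be log-concave with support of dimension at most $r+1$, and assume only $\nu(K_j)\ge2/3$. The claim is trivial for a point mass. Otherwise work in the affine hull of the support, in coordinates that make $\nu$ isotropic. If $K_j$ missed a point of norm at most $1/30$, it would lie in a half-space $\{\langle v,x\rangle\le1/30\}$ with $|v|=1$. By (F2), its measure would be at most $1-1/e+1/30<2/3$. So every $K_j$ contains the centered ball of radius $1/30$. By (F3), $\nu(\bigcap_jK_j)\ge\kappa'$ for some $\kappa'>0$ depending only on $r$.

\emph{Reduction.} Choose a closed ball $B$ with $\mu(B)\ge11/12$, and let $\mu'=\mu(\cdot\mid B)$. Then $\mu'(K_j)\ge2/3$. Fix $\delta>0$, and put $\phi_j=\operatorname{dist}(\cdot,K_j)/\delta$ and $\phi=\max_j\phi_j$. Let $\psi:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $g_0=\psi(\phi-1)$ and $g_j=\psi(\phi_j)$ for $1\le j\le r$.

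Let $\mathcal M$ be the set of log-concave laws $\nu$ on $B$ with $\int g_j\,d\nu=\int g_j\,d\mu'$ for $0\le j\le r$. It is nonempty and weakly compact. Choose $\nu\in\mathcal M$ whose mean $o$ has the largest Euclidean norm.

Suppose the support of $\nu$ has dimension at least $r+2$. Let $v$ range over the unit sphere of an $(r+2)$-dimensional subspace parallel to its affine hull. The half-space $H_v=\{\langle v,x-o\rangle>0\}$ has positive $\nu$-measure, and its boundary has measure zero. The map
\[
v\mapsto\Big(\int_{H_v}g_j\,d\nu-\nu(H_v)\int g_j\,d\nu\Big)_{0\le j\le r}\in\R^{r+1}
\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $v$. Both $\nu(\cdot\mid H_v)$ and $\nu(\cdot\mid H_{-v})$ then belong to $\mathcal M$. Their means are distinct, and $o$ lies strictly between them. One of them has larger norm than $o$, a contradiction.

The first part therefore applies to $\nu$ and the sets $\{\phi_j\le1\}$, whose measures are at least $\int g_j\,d\mu'\ge2/3$. It gives
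\[
\kappa'\le\nu(\phi\le1)\le\int g_0\,d\nu=\int g_0\,d\mu'\le\mu'(\phi\le2).
\]
As $\delta\downarrow0$, the sets $\{\phi\le2\}$ decrease to $\bigcap_jK_j$. We can take $\kappa_r=11\kappa'/12$.
\end{proof}

From now on $\kappa=\kappa_{16N+1}$.

\begin{lemma}\label{lem:rare}
Suppose a log-concave mask has $\Pr(|S|>N)\le1/8$, and $p_i\le1/16$ for all $i$ in a set $L$. Then $\Pr(S\cap L=\emptyset)\ge\kappa$.
\end{lemma}

\begin{proof}
Give $i\in L$ the weight $\Pr(i\in S,\ |S|\le N)$. Each weight is at most $1/16$, and their sum is at most $N$. Fill groups one at a time, closing a group once its weight reaches $1/16$. This divides $L$ into at most $16N+1$ groups of weight at most $1/8$. Each group meets $S$ with probability at most $1/8+1/8$. Apply Lemma~\ref{lem:inter} to the sets $\{y:y_i\le0\text{ for all }i\text{ in the group}\}$.
\end{proof}

\subsection{Random segments}

\begin{lemma}\label{lem:segment}
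Let $Z,Z'$ be independent with the same log-concave law on $\R^n$. For $t\in[0,1]$ and every Borel set $B$,
\[
\Pr\big((1-t)Z+tZ'\in B\big)\le2\cdot3^n\Pr(Z\in B).
\]
\end{lemma}

\begin{proof}
The claim is trivial for a point mass. Otherwise pass to the affine hull, so that there is a log-concave density $f$. Put $z=(1-t)x+ty$ and $z'=tx+(1-t)y$.

If $|1-2t|\ge1/3$, use $f(x)f(y)\le f(z)f(z')$. The map $(x,y)\mapsto(z,z')$ has Jacobian $|1-2t|^n$, which gives the bound with factor $3^n$.

Otherwise $1/3<t<2/3$. Since $f(z)\ge\min\{f(x),f(y)\}$, we have $f(x)f(y)\le f(z)(f(x)+f(y))$. Integrating over $\{z\in B\}$ gives the factor $t^{-n}+(1-t)^{-n}\le2\cdot3^n$.
\end{proof}

\section{Opposite Coordinates}
\label{app:partner}

\begin{lemma}\label{lem:partner}
For $N\ge1$ there is $D=D(N)\ge1$ with the following property. If $Y$ is log-concave and $u_i\ge\varepsilon$, then there are a coordinate $j$ and a number $a>0$ such that
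\[
\|Y_i+aY_j\|_2\le D\beta\,\sd(Y_i)
\qquad\text{and}\qquad
\Pr(I_i=I_j)\le D\beta .
\]
\end{lemma}

\begin{proof}
Each sign of $Y_i$ has probability at least $\varepsilon$. Therefore
\begin{equation}\label{eq:var}
\sd(Y_i)^2\ge\varepsilon(\E Y_i)^2,\qquad\text{and so}\qquad\|Y_i\|_2\le C\sd(Y_i).
\end{equation}
If $\beta>\varepsilon/32$, the claim holds with $j=i$, $a=1$ and a large $D$. Assume $\beta\le\varepsilon/32$.

\medskip\noindent\emph{Step 1: reduction to boundedly many coordinates.}
Let $L=\{j:p_j\le\varepsilon/16\}$, and let $J$ be its complement, so that $i\in J$. Each $j\in J$ has $\Pr(j\in S,\ S\in\cA)\ge\varepsilon/32$. These probabilities sum to at most $N$, so $|J|\le32N/\varepsilon$.

Let $W$ be the event $S\cap L=\emptyset$. Conditionally on either value of $I_i$, the hypotheses of Lemma~\ref{lem:rare} hold. Thus $\Pr(W)\ge\kappa$, and given $W$, each value of $I_i$ has probability at least $\kappa\varepsilon$.

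Let $Z,Z'$ be independent, each with the law of $(Y_j)_{j\in J}$ given $W$. This law is log-concave, and $\Pr(S(Z)\notin\cA)\le\beta/\kappa$. The lemma is unaffected by multiplying coordinates of $Y$ by positive numbers, so we may assume $\|Z_j\|_2=1$ for $j\in J$. Define
\[
\omega=\min_{j\in J}\|Z_i+Z_j\|_2\le2 .
\]

\medskip\noindent\emph{Step 2: $\omega\le C\beta$.}
Assume $\omega>0$. Put $\rho_j=\E Z_iZ_j$ and $\Delta_j=Z_iZ'_j-Z_jZ'_i$. Then
\[
\E\Delta_j^2=2(1-\rho_j^2)=(1-\rho_j)\|Z_i+Z_j\|_2^2\ge(1-\rho_j)\,\omega^2 .
\]
For $\delta\in(0,1)$, call $j\in J$ \emph{aligned} if $\rho_j>1-\delta^4$. An aligned $j$ has $\|Z_i-Z_j\|_2^2<2\delta^4$, and any other $j$ has $\|\Delta_j\|_2\ge\delta^2\omega$. Let $E$ be the event that
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item $Z_i>\delta$ and $Z'_i<-\delta$;
\item $|Z_j|,|Z'_j|\le1/\delta$ for all $j\in J$;
\item $|Z_i-Z_j|<\delta$ for all aligned $j$;
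\item $|\Delta_j|>\delta^3\omega$ for all other $j\in J$.
\end{enumerate}
We have $\Pr(Z_i>0>Z'_i)\ge(\kappa\varepsilon)^2$. Using (F4) for (i) and (iv), and Markov's inequality for (ii) and (iii), we get $\Pr(E)\ge(\kappa\varepsilon)^2-C\sqrt\delta$. Fix $\delta=\delta(N)$ such that $\Pr(E)\ge(\kappa\varepsilon)^2/2$.

On $E$, follow the segment $z(t)=(1-t)Z+tZ'$ from $t=0$ to $t=1$. Coordinate $i$ switches off at
\[
t_i=\frac{Z_i}{Z_i-Z'_i}\in[\delta^2/2,\ 1-\delta^2/2].
\]
A coordinate $j$ that switches on has $Z_j<0$. By (i) and (iii), it is not aligned. Its switching time $t_j=Z_j/(Z_j-Z'_j)$ therefore satisfies
\[
|t_i-t_j|=\frac{|\Delta_j|}{|Z_i-Z'_i|\,|Z_j-Z'_j|}>h,
\qquad\text{where } h=\frac{\delta^5\omega}{4}\le\frac{\delta^2}2 .
\]
No coordinate switches on in $[t_i-h,t_i+h]$. Hence $S(z(t_i+s))\subsetneq S(z(t_i-s))$ for $0<s\le h$. At least one of these two sets lies outside the antichain $\cA$. On $E$, the set of $t$ with $S(z(t))\notin\cA$ thus has length at least $h$. Lemma~\ref{lem:segment} now gives
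\[
\frac{(\kappa\varepsilon)^2}{2}\,h\le\int_0^1\Pr\big(S(z(t))\notin\cA\big)\,dt\le2\cdot3^{|J|}\,\frac\beta\kappa .
\]
This proves $\omega\le C\beta$.

\medskip\noindent\emph{Step 3: removing the conditioning.}
Choose $j$ attaining $\omega$, and put $V=Y_i+Y_j$. Markov's inequality given $W$ shows that $\Pr(|V|\le2\omega)\ge3\kappa/4$; this also holds if $\omega=0$. By (F4), $\|V\|_2\le C\omega$. Moreover $\|Y_i\|_2^2\ge\Pr(W)\|Z_i\|_2^2\ge\kappa$. Together with \eqref{eq:var}, this gives the first claim:
\[
\gamma:=\|V\|_2/\sd(Y_i)\le C\beta .
\]

\medskip\noindent\emph{Step 4: the probability of equal signs.}
It remains to show $\Pr(I_i=I_j)\le C\gamma$, and we may assume $\gamma\le1/2$. Orthonormalizing $1,Y_i,V$ gives an isotropic log-concave $(\xi_1,\xi_2)$ with
\[
Y_i=\sd(Y_i)(\xi_1+b),\qquad V=v_0+v_1\xi_1+v_2\xi_2 .
\]
If $V$ is an affine function of $Y_i$, take $v_2=0$ and let $\xi_2$ be an independent standard Gaussian. Each $|v_l|$ is at most $\|V\|_2$, and $|b|\le\varepsilon^{-1/2}$ by \eqref{eq:var}.

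If $I_i=I_j$, then $|Y_i|\le|V|$, so $|\xi_1+b|\le\gamma(1+|\xi_1|+|\xi_2|)$. Since $|\xi_1|\le|\xi_1+b|+|b|$, this implies $|\xi_1+b|\le2\gamma(1+|b|+|\xi_2|)$. By (F3),
\[
\Pr(I_i=I_j)\le\int_\R4\gamma\,(1+|b|+|s|)\,A_2e^{-|s|/A_2}\,ds\le C\gamma .\qedhere
\]
\end{proof}

\section{The Structure of One Block}
\label{app:list}

\subsection{Proof of Proposition~\ref{prop:list}}

We use induction on $N$. If $N=0$ or there are no coordinates, take $\cL=\cA$. Let $N\ge1$, and let $D$ be as in Lemma~\ref{lem:partner}. We may assume
\begin{equation}\label{eq:small}
\beta\le\frac{\kappa}{16(N+2)D},
\end{equation}
since otherwise $\cL=\emptyset$ works with a large $C_N$. Choose $i$ maximizing $u_i$, and write $u=u_i$.

\paragraph{Case 1: $u\le D\beta$.}
Let $T_0=\{j:p_j>1/2\}$. If $T_0$ had $N+1$ distinct elements, they would all be active with probability at least $1-(N+1)u>\beta$, which is impossible. So $|T_0|\le N$ and $\Pr(T_0\not\subseteq S)\le Nu$.

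Coordinates outside $T_0$ have $p_j\le u\le1/16$. Lemma~\ref{lem:rare} gives $\Pr(S\subseteq T_0)\ge\kappa$. By \eqref{eq:small}, $\Pr(S=T_0)\ge\kappa-Nu>\beta$, and so $T_0\in\cA$. No other member of $\cA$ contains $T_0$. The list $\cL=\{T_0\}$ therefore has $q(\cA\setminus\cL)\le Nu\le ND\beta$.

\paragraph{Case 2: $u>D\beta$.}
We first find $j$ with
\begin{equation}\label{eq:pair}
\Pr(I_i=I_j)\le2D\beta .
\end{equation}
Let $G=\{I_i=v\}$, with $v\in\{0,1\}$ chosen so that $\Pr(G)=u$. Since $Y_i$ has a density, there is an event $H\supseteq G$ of probability $\min\{1,3u\}$ that restricts $Y_i$ to an interval. Given $H$, the vector $Y$ is log-concave and $G$ has probability in $[1/3,1/2]$. Lemma~\ref{lem:partner}, applied conditionally on $H$, gives $j$ with
\[
\Pr(H\cap\{I_i=I_j\})\le D\Pr(H\cap\{S\notin\cA\})\le D\beta .
\]
If $\Pr(H)=1$, this proves \eqref{eq:pair}. Otherwise put $G'=\{I_j=1-v\}$, so that $\{I_i=I_j\}=G\triangle G'$. Then $\Pr(G\setminus G')\le D\beta$, and
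\[
1-\Pr(G')\ge\Pr(H\setminus G)-D\beta=2u-D\beta>u .
\]
Since $u_j\le u$, it follows that $\Pr(G')\le u=\Pr(G)$. Hence $\Pr(G'\setminus G)\le\Pr(G\setminus G')$, which proves \eqref{eq:pair}. As $2D\beta<1$, we have $j\ne i$.

Let $E_i=\{i\in S,\ j\notin S\}$. Given $E_i$, the remaining coordinates form a log-concave mask. The family
\[
\{T\setminus\{i\}:T\in\cA,\ i\in T,\ j\notin T\}
\]
is an antichain of sets of size at most $N-1$. Apply the induction hypothesis to it, and add $i$ to every member of the resulting list. If $\Pr(E_i)=0$, use the empty list. Do the same for $E_j=\{j\in S,\ i\notin S\}$, and let $\cL$ be the union of the two lists. Each of them contributes at most $1/2$ to $\sum_{T\in\cL}2^{-|T|}$, and
\[
q(\cA\setminus\cL)\le2D\beta+C_{N-1}\big(\Pr(E_i,\ S\notin\cA)+\Pr(E_j,\ S\notin\cA)\big)\le(2D+C_{N-1})\beta .
\]
This completes the induction.\qed

\subsection{The extremal case}

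\begin{lemma}\label{lem:extremal}
For $N\ge1$ there is $C'=C'(N)\ge1$ with the following property. Suppose the list in Proposition~\ref{prop:list} satisfies $\sum_{T\in\cL}2^{-|T|}=1$, and $q(T)\ge\varepsilon$ for all $T\in\cL$. Then $q(\cA\setminus\cL)\le C'\beta^{5/4}$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:list}, we may assume that $\beta$ is positive and smaller than any given constant depending on $N$.

\medskip\noindent\emph{Step 1: the list comes from disjoint pairs.}
Call a coordinate \emph{varying} if it lies in some but not all members of $\cL$. A varying $i$ has $u_i\ge\varepsilon$. Lemma~\ref{lem:partner} gives it a partner $j$ with $\Pr(I_i=I_j)\le D\beta<\varepsilon$. Every member of $\cL$ then contains exactly one of $i$ and $j$.

Each varying coordinate splits $\cL$ into two nonempty parts. Group these coordinates into classes according to the unordered split, and let $n$ be the number of classes. A member of $\cL$ is determined by its side in each split, so $|\cL|\le2^n$. Partners lie in the same class, so every member meets every class and has size at least $n$.

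The hypothesis $\sum2^{-|T|}=1$ now forces $|\cL|=2^n$ and $|T|=n$ for all $T\in\cL$. In particular $n\le N$, and no member contains two coordinates of one class. Each class therefore consists of just two partners. Thus $\cL$ is the family of all \emph{transversals} of $n$ disjoint pairs, that is, all sets consisting of one element from each pair.

Let $T\in\cA\setminus\cL$. It contains no member of $\cL$, so it misses some pair $\{i,j\}$. It is contained in no member of $\cL$, so it is not a transversal of the other pairs. Fix a pair $\{i,j\}$. For each transversal $T'$ of the other pairs, let $G_{T'}=\{S\setminus\{i,j\}=T'\}$, and let $G$ be the union of these disjoint events. It suffices to prove
\begin{equation}\label{eq:two}
\Pr(\{I_i=I_j\}\setminus G)\le C\beta^{5/4}.
\end{equation}

\medskip\noindent\emph{Step 2: a density bound near $Y_i=0$.}
Scale so that $\sd(Y_i)=1$. Let $g$ be the density of $Y_i$, and let $g_{T'}$ be the density of the measure $\Pr(Y_i\in\cdot\,,\ G_{T'})$. Each $G_{T'}$ is a convex condition on $Y$. By (F1) and (F2), all these functions are log-concave and at most $1$. Each has mass at least $\varepsilon$ on either side of $0$, because $T'\cup\{i\}$ and $T'\cup\{j\}$ belong to $\cL$.

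Let $f$ be one of them, and let $|t|\le\varepsilon/2$. Then $f$ has mass at least $\varepsilon/2$ on either side of $t$, so it is positive and locally Lipschitz near $t$. Suppose $f'(t)$ exists and is nonzero. Bound $\ln f$ by its tangent at $t$, and integrate over the side on which the tangent decreases. This gives $\varepsilon/2\le f(t)^2/|f'(t)|$. Hence $f$ is $(2/\varepsilon)$-Lipschitz on $[-\varepsilon/2,\varepsilon/2]$.

It follows that $h=g-\sum_{T'}g_{T'}$ is nonnegative and $C$-Lipschitz on this interval. Its total integral is $1-\Pr(G)\le1-q(\cL)\le C\beta$. Averaging over subintervals of length $\sqrt\beta$ shows that $h\le C\sqrt\beta$ on the interval. For $w=\beta^{3/4}$ we obtain
\[
\Pr(\{|Y_i|\le w\}\setminus G)\le C\beta^{5/4}.
\]

\medskip\noindent\emph{Step 3: the rest of the space.}
Let $V=Y_i+aY_j$ be as in Lemma~\ref{lem:partner}, so that $\|V\|_2\le D\beta$. By (F3) in dimension one, $\E V^8\le C\|V\|_2^8$. Since $I_i=I_j$ implies $|V|\ge|Y_i|$,
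\[
\Pr(I_i=I_j,\ |Y_i|>w)\le w^{-8}\,\E V^8\le C\beta^2 .
\]
Adding the last two bounds proves \eqref{eq:two}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Constants.}
Let $\lambda=1+1/(2C_N)$. Choose $c_N$ so small that all $m\ge2$ and $0<\theta\le c_N/\ln m$ satisfy
\begin{equation}\label{eq:theta}
\theta\le\tfrac1{10},\qquad m^{N\theta}\le e,\qquad m^N\lambda^{1-1/\theta}\le\varepsilon,\qquad eC'\theta^{1/8}\le\tfrac12 .
\end{equation}
The third condition can be met because $\lambda^{-1/\theta}\le m^{-(\ln\lambda)/c_N}$.

\paragraph{One block.}
Let $q$ be a log-concave mask on at most $m$ coordinates. The antichain $\cA$ is either $\{\emptyset\}$ or consists of nonempty sets, so $|\cA|\le m^N$. Take $\cL$ from Proposition~\ref{prop:list}, and write
\[
\sigma=q(\cA\setminus\cL),\qquad\Gamma=\sum_{T\in\cL}2^{-|T|},\qquad\Psi=\sum_{T\in\cA}q(T)^{1-\theta}2^{-\theta|T|}.
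\]
We show $\Psi\le1$. The weighted arithmetic--geometric mean inequality gives
\begin{align}
q(T)^{1-\theta}2^{-\theta|T|}&\le(1-\theta)\,q(T)+\theta\,2^{-|T|}&&(T\in\cL),\label{eq:in}\\
q(T)^{1-\theta}2^{-\theta|T|}&\le(1-\theta)\,\lambda q(T)+\theta\lambda^{1-1/\theta}&&(T\in\cA\setminus\cL).\notag
\end{align}
Let $s\ge0$ be the total slack in \eqref{eq:in}. We have $q(\cL)+\lambda\sigma=1-\beta+\sigma/(2C_N)\le1-\beta/2$. Summing and using \eqref{eq:theta} yields
\[
\Psi\le1+\theta\varepsilon-\tfrac12(1-\theta)\beta-\theta(1-\Gamma)-s .
\]
This is at most $1$ in each of the following three cases.
\begin{itemize}[itemsep=0.2em]
\item If $\beta\ge\theta$, then $\frac12(1-\theta)\beta\ge\theta\varepsilon$.
\item If $\Gamma<1$, then $1-\Gamma\ge2^{-N}\ge\varepsilon$, since $\Gamma$ is a multiple of $2^{-N}$.
\item If $q(T)<\varepsilon$ for some $T\in\cL$, put $x=2^{|T|}q(T)\le1/4$. The function $\vartheta\mapsto(1-\vartheta)x+\vartheta-x^{1-\vartheta}$ is concave on $[0,1/2]$. It vanishes at $0$ and equals $(1-\sqrt x)^2/2\ge1/8$ at $1/2$. Its value at $\theta$ is thus at least $\theta/4$, and $s\ge2^{-|T|}\theta/4\ge\theta\varepsilon$.
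\end{itemize}
In the remaining case $\beta<\theta$, and Lemma~\ref{lem:extremal} gives $\sigma\le C'\beta^{5/4}$. We use \eqref{eq:in} on $\cL$ and H\"older's inequality on $\cA\setminus\cL$. With \eqref{eq:theta}, this gives
\[
\Psi\le(1-\theta)(1-\beta)+\theta+\sigma^{1-\theta}m^{N\theta}
\le1-\tfrac12\beta+eC'\beta^{9/8}\le1 .
\]

\paragraph{Several blocks.}
For $Q(T)>0$, factor
\[
Q(T)=\prod_{\ell=1}^kq_\ell(T\cap B_\ell\mid T\cap B_1,\dots,T\cap B_{\ell-1}).
\]
Fixing the support in earlier blocks restricts $Y$ to a convex set, so each conditional law $q_\ell$ is a log-concave mask. The weight $2^{-\theta|T|}$ also factors over blocks. Summing over block $k$, then block $k-1$, and so on, and applying the one-block bound each time, proves \eqref{eq:main}.

\paragraph{Mixtures.}
If $Q=\sum_{r=1}^Rw_rQ_r$, then $Q(T)^{1-\theta}\le\sum_rw_r^{1-\theta}Q_r(T)^{1-\theta}$. The sum in \eqref{eq:main} is therefore at most $\sum_rw_r^{1-\theta}\le R^\theta$.\qed

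\section{Proofs of the Consequences}
\label{app:cons}

\subsection{Proof of Theorem~\ref{thm:mix}}

Every exact $N{:}m$ support has $U(T)=2^{-|T|}/R^*$. Part (a) is \eqref{eq:overlap} with $2^t=R^*$.

For (b), let $Q_1,\dots,Q_R$ be paired masks as in Section~\ref{sec:sharp}, with the pairs chosen uniformly and independently in each block of each mask. Let $Q$ be their average. By symmetry, $\E Q_r(T)=U(T)$. Each $Q_r$ is uniform on a fraction $1/R^*$ of the admissible supports, so $\sum_TQ_r(T)^2/U(T)=R^*$. Independence gives
\[
\E\sum_T\frac{(Q(T)-U(T))^2}{U(T)}=\frac{R^*-1}{R},
\]
where the sums range over admissible supports. For some choice of pairs the sum is at most $R^*/R$. By the Cauchy--Schwarz inequality, it is at least $4\TV(Q,U)^2$.\qed

\subsection{Proof of Theorem~\ref{thm:far}}

Write $\aff(P,Q)=\sum_T\sqrt{P(T)Q(T)}$. We use the standard bounds $1-\TV\le\aff\le\sqrt{1-\TV^2}$. Replacing $Y$ by $-Y$ complements the support, so we may assume $N\le m/2$.

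\paragraph{A one-hot block.}
By Theorem~\ref{thm:mix}(a), a log-concave mask on $v\ge3$ coordinates is at distance at least
\[
1-(2/v)^{c_1/\ln v}\ge\delta:=1-e^{-c_1/3}
\]
from the uniform law on singletons. Their squared affinity is at most $1-\delta^2$.

\paragraph{A general block.}
Let $P$ be uniform on the $N$-subsets of a block, and let $q$ be a log-concave mask on that block. Fix a subset $K$ of size $v=\max\{3,\lfloor m/(4N)\rfloor\}$. Under $P$, exactly one element of $K$ is active with probability
\[
\frac{vN}{m}\prod_{s=1}^{v-1}\Big(1-\frac{N-1}{m-s}\Big)\ge\frac1{32}.
\]
Indeed, $vN/m\ge1/8$. If $v=3$, both factors in the product are at least $1/2$. If $v>3$, the product is at least $1-vN/(m-v)\ge2/3$.

For a pattern $T$ outside $K$, let $\bar P(T)$ and $\bar q(T)$ be its probabilities. Let $\alpha_T$ be the affinity of the two conditional laws on $K$, or $0$ if either probability vanishes. If $|T|=N-1$, the conditional law under $P$ is uniform on singletons, so $\alpha_T^2\le1-\delta^2$. By the Cauchy--Schwarz inequality,
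\[
\aff(P,q)=\sum_T\sqrt{\bar P(T)\bar q(T)}\,\alpha_T
\le\Big(\sum_T\bar P(T)\alpha_T^2\Big)^{1/2}
\le\sqrt{1-\delta^2/32}=:e^{-a}.
\]
Here $a>0$ is absolute.

\paragraph{All blocks.}
Let $J$ be a set of blocks. Conditioning block by block, as in Appendix~\ref{app:main}, shows that the laws of $S$ and $S'$ restricted to $J$ have affinity at most $e^{-a|J|}$. Under any coupling, the two supports therefore agree on $J$ with probability at most $e^{-a|J|}$.

For $c\le1/2$, there are at most $e^{H(c)k}$ sets $J$ with $|J|\ge(1-c)k$, where $H(c)=-c\ln c-(1-c)\ln(1-c)$. Choose $c>0$ with $H(c)+c\le a(1-c)$, and take a union bound.\qed

\subsection{Proof of Corollary~\ref{cor:refit}}

Apply Proposition~\ref{prop:list} to block $\ell$ and the antichain of singletons. The list has at most two members, so $q(\cL)\le1-\pi_\ell$. The failure probability $\beta$ then satisfies $1-\beta\le1-\pi_\ell+C_1\beta$, which is the lower bound. The fitness bound follows because each failing block costs at least $2$.

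For the converse, the $p_i$ in each block sum to $1$. Give the two most frequent coordinates latent correlation $-1$, make all other latents independent, and set the thresholds to match the $p_i$. The two activation events are almost surely disjoint, so exactly one of them occurs with probability $1-\pi_\ell$. Some other coordinate of the block is active with probability at most $\pi_\ell$. The block therefore fails with probability at most $2\pi_\ell$.\qed

\end{document}
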